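\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{\Large\bf Scoring Rules that Sustain Divergence in Every Atomless Single-Peaked Electorate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hotelling-Downs competition among $m$ score-maximising candidates when the voting rule must be chosen without knowledge of the electorate. An electorate is any continuum of sincere voters with continuous single-peaked preferences on a line, with no atoms of ideal points or of indifference. We show that there are scoring rules under which every electorate has a pure-strategy equilibrium and no electorate has a convergent one. Such rules exist if and only if $m\geq 6$, and two positive votes with one suitably weighted negative vote are enough. With more votes and a suitable $m$, the share of voters between the outermost platforms can be prescribed up to a factor arbitrarily close to three, in all equilibria of all distance-based electorates with full support. A second family of rules, for large $m$ divisible by four, also guarantees existence and forces at least $\sqrt m/31$ distinct platforms. Conversely, a rule with $r$ distinct scores can guarantee existence only if its normalised average score is at least $1/r$. This bound is sharp for $r=2$ and $r=3$.
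\end{abstract}

\section{Introduction}
\label{intro}

The median voter theorem owes much of its influence to how little it assumes. If preferences are single-peaked \citep{black}, two competing candidates have an equilibrium however the voters are distributed. In that equilibrium they offer the same policy \citep{hotelling,downs}. With more candidates, plurality rule removes the convergent equilibrium, but it often puts no other equilibrium in its place \citep{eatonlipsey,osborne}.

\citet{cahanslinko} ask for a voting rule that does better. It should have equilibria, these should give voters a choice of policies, and the policies should not be too extreme. They show that best-worst rules, with one positive vote and one negative vote of weight $c<1$, meet all three demands when voters are uniformly distributed and there are at least four candidates. The weight $c$ then controls how far apart the candidates stand. Uniformity cannot simply be dropped, however. \citet{boedts} have shown that, with three or more candidates, these rules have no equilibrium for any strictly unimodal density.

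An electoral law is written before public opinion is known, and stays in force while opinion changes. We therefore ask whether the three demands can be met \emph{for all electorates at once}. Our setting has one policy dimension, sincere voters and candidates who maximise their scores. An electorate is any continuum of voters with continuous single-peaked preferences, with no atoms of ideal points or of indifference. We call a scoring rule \emph{stable} if every electorate has a pure-strategy equilibrium under it, and \emph{divergent} if no electorate has an equilibrium in which all candidates adopt the same platform. To our knowledge, no scoring rule was known to have both properties.

Our main result is that stable divergent rules exist, and that the ballot can be very simple. Give each voter $k$ positive votes and $l<k$ negative votes of weight $c\in(0,1)$, where $c(k-l)\geq 1-c$, and put $M=(k-cl)/(1-c)$. Convergent equilibria disappear once the number of candidates $m$ exceeds $2M$. We prove that every electorate continues to have an equilibrium as long as $m\leq 3M-1$, and that some electorate has none when $m>3M$. For instance, the seven-candidate rule
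\[
(2,2,0,0,0,0,-1)
\]
is stable and divergent. Rules of this kind exist for every $m\geq 6$, while for $m\leq 5$ no scoring rule has both properties. The weight of the negative vote also keeps much of its role as an instrument of design. For suitable $k$, $l$ and $m$, and any distance-based electorate with full support, the share of voters between the outermost platforms lies, in every equilibrium, between about $(1-c)/3$ and about $1-c$.

The equilibria we construct for these rules have two platforms, but stability does not require a two-party system. Take a strictly convex scoring function whose slope stays within two per cent of a constant, and round the ranks down to multiples of four. Before rounding, the rule has no equilibrium even for uniform voters. After rounding, with $m$ divisible by four, it is stable. For a quadratic scoring function and large $m$, every equilibrium then has at least $\sqrt m/31$ distinct platforms.

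We also find a limit on what can be achieved. If a stable rule uses $r$ distinct scores, normalised to run from $0$ to $1$, its average score is at least $1/r$. Since divergence requires an average below $1/2$, a ballot with only one kind of vote is never both stable and divergent. Ballots that combine votes for and against are thus the simplest that work.

Section~\ref{rellit} reviews earlier work and Section~\ref{themodel} sets out the model. Section~\ref{results} contains the results, and Section~\ref{conclusion} says what remains open. Three lemmata are proved in the Appendix.

\section{Related literature}
\label{rellit}

\citet{cox} characterised the convergent equilibria of scoring rules by a single number, later named the Cox threshold \citep{myerson}. Nonconvergent equilibria have mostly been studied for uniform voters. \citet{eatonlipsey} treat plurality, \citet{cahanslinko} best-worst rules, and \citet{cms} general scoring rules. The last paper finds equilibria in which candidates gather in clusters, and shows that strictly convex rules have no equilibria.

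For other distributions the results are mainly negative. For plurality and a density that is nowhere flat, \citet{eatonlipsey} bound the number of candidates in an equilibrium by twice the number of modes. \citet{boedts} extend this bound to best-worst rules with $c<1$ and piecewise strictly monotone densities. They also show that, when a best-worst equilibrium does exist, a share of at least $c$ of the voters lies outside the outermost platforms. The upper bound in Proposition~\ref{dispersion} generalises that observation.

Two positive results are closest to ours. \citet{xefteris} lets each voter vote for up to $k\geq 2$ candidates. He shows that there is no convergent equilibrium, and that divergent equilibria exist for a class of distributions containing all log-concave ones. The idea that several positive votes can hold two clusters in place in a nonuniform electorate is his. Theorem~\ref{grades} shows that, in our model, equally weighted positive votes cannot do this for all electorates. \citet{brusco} show that runoff voting with office-seeking candidates has two-policy equilibria for every distribution of voters. Runoff is not a scoring rule, and it has convergent equilibria as well.

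Our proofs borrow several ideas. Placing parties so that each reaches a quota which no entrant can exceed goes back to \citet{greenbergweber}. Our division of candidates between two platforms is Jefferson's method of apportionment \citep[see][]{balinskiyoung}. The construction with many platforms starts from an equilibrium distribution of a game with a continuum of players, in the sense of \citet{mascolell}. Ties make that game discontinuous, so we prove the existence result that we need.

\section{The model}
\label{themodel}

The issue space is $[0,1]$. An \emph{electorate} is a probability space of voters $\omega$ with utilities $u_\omega(t)$, measurable in $\omega$ and continuous in $t$. Each $u_\omega$ is strictly increasing up to an ideal point and strictly decreasing after it. We make two assumptions throughout.
\begin{itemize}
\item[(E1)] The distribution of ideal points has no atoms. Its distribution function is denoted by $F$.
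\item[(E2)] For any $x\neq y$, the voters indifferent between $x$ and $y$ have measure zero.
\end{itemize}
An electorate is \emph{distance-based} if voters rank platforms by distance from their ideal points. In that case (E2) follows from (E1). It has \emph{full support} if $F$ is strictly increasing. In general, preferences need not be symmetric, and voters with the same ideal point may disagree.

For $x<y$ let $\mu(x,y)$ be the share of voters who prefer $x$ to $y$. By (E2) and dominated convergence, $\mu$ is continuous. By single-peakedness,
\begin{equation}\label{mu}
F(x)\leq \mu(x,y)\leq F(y).
\end{equation}

There are $m\geq2$ candidates. A \emph{scoring rule} is a vector $s=(s_1,\ldots,s_m)$ with $s_1\geq\cdots\geq s_m$ and $s_1>s_m$. Each voter ranks the candidates sincerely, breaks ties by fair lottery, and gives $s_j$ points to the candidate she ranks $j$th. Candidates choose platforms simultaneously, each maximising her expected points averaged over the voters, which we call her score. The scores always average to $\bar s=\frac1m\sum_j s_j$. Positive affine transformations of $s$ do not change the game, and they preserve the \emph{Cox threshold}
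\[
\tau=\frac{\bar s-s_m}{s_1-s_m}.
\]

Following \citet{cahanslinko}, we write a profile as $((x^1,n_1),\ldots,(x^q,n_q))$, where $x^1<\cdots<x^q$ are the occupied platforms and $n_i$ candidates stand at $x^i$. Equilibrium always means Nash equilibrium in pure strategies. An equilibrium is convergent (a CNE) if $q=1$ and nonconvergent (an NCNE) otherwise. Its \emph{dispersion} is $D=F(x^q)-F(x^1)$.

A rule is \emph{stable} if every electorate has an equilibrium, and \emph{divergent} if no electorate has a CNE. A finite mixture of electorates is an electorate, so stability also covers candidates who share a prior over finitely many possible electorates.

Finally, for integers $1\leq l\leq k$ with $k+l<m$, and $0<c<1$, the rule $(k,l,c)$ is
\[
s=(\underbrace{1,\ldots,1}_{k},0,\ldots,0,\underbrace{-c,\ldots,-c}_{l}).
\]
Best-worst rules have $k=l=1$. We write
\[
T=k-cl,\qquad M=\frac{T}{1-c},\qquad Q=\frac{T}{m+1}.
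\]
Thus $T>0$ is the net number of points on a ballot, $\bar s=T/m$, and $M\geq k$.

\section{Results}
\label{results}

Our main results are Theorems~\ref{main} and~\ref{many}. We begin with Cox's criterion for convergence, whose proof carries over to our electorates.

\begin{prop}[\citealp{cox}]\label{CNE}
In every equilibrium $F(x^1)\leq\tau$ and $F(x^q)\geq 1-\tau$, so $D\geq 1-2\tau$. If $\tau\geq 1/2$, every electorate has a CNE. Hence a rule is divergent if and only if $\tau<1/2$.
\end{prop}

\begin{proof}
Normalise $s_1=1$ and $s_m=0$. Some candidate scores at most $\tau$. By moving to $t<x^1$ she would score at least $F(t)$, so $F(x^1)\leq\tau$. The other bound is symmetric. If all candidates stand at a median, each scores $\tau$, while a deviator is ranked last by at least half of the voters and scores at most $1/2$.
\end{proof}

Under a divergent rule, then, every equilibrium has platforms on both sides of the median, and a lower threshold guarantees more dispersion. The next result limits how low the threshold of a stable rule can be.

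Its proof uses very skewed electorates. In the limit they behave as follows, with positions measured in quantiles: \emph{each voter first ranks the candidates on her left, from right to left, and then the candidates on her right, from left to right}. We call these the \emph{one-sided rankings}. Lemma~\ref{skew} shows that a stable rule has a \emph{limit profile}. This consists of quantiles $p_1\leq\cdots\leq p_m$ and a partition of $\{1,\ldots,m\}$ into blocks of consecutive candidates, the members of a block being tied at a common quantile. Put $p_0=0$ and $p_{m+1}=1$, and define
\begin{equation}\label{sigma}
g_i=p_{i+1}-p_i\quad(0\leq i\leq m),\qquad
\sigma_j=p_js_j+\sum_{i=j}^m g_is_{i-j+1}\quad(1\leq j\leq m).
\end{equation}
Under the one-sided rankings, $\sigma_j$ is the score of the $j$th candidate from the left if she is untied, and the members of a block receive the average of $\sigma_j$ over the block. The limit profile has two properties.
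\begin{itemize}
\item[(L1)] Under the one-sided rankings, no candidate gains by moving to an unoccupied quantile.
\item[(L2)] If $a<m$, $g_a>0$ and $s_{a+1}<s_1$, then on the block beginning with $a+1$ the sequence $\sigma_j$ is not monotone, and the sequence $s_j$ is not constant.
\end{itemize}

\begin{thm}\label{grades}
If a stable scoring rule has $r$ distinct scores, then $\tau\geq 1/r$. In particular, no rule with two distinct scores is both stable and divergent.
\end{thm}

\begin{proof}
Normalise $s_1=1$ and $s_m=0$, and let $k$ be the number of scores equal to $1$. Take a limit profile and a candidate who scores at most $\tau$ in it. If $p_k>0$, she can move just below $p_k$, and all voters on her left then rank her among the first $k$. So $p_k\leq\tau$ by (L1). If $g_a>0$, she can move just above $p_a$ and be ranked first by nearly all voters in $(p_a,p_{a+1})$. So $g_a\leq\tau$ for all $a$.

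By (L2), each positive $g_a$ with $k\leq a<m$ is followed by a block containing indices $j,j+1$ with $j>k$ and $s_j>s_{j+1}$. These blocks are disjoint, and there are only $r-2$ such indices $j$. Therefore
\[
1=p_k+\sum_{a=k}^{m-1}g_a+g_m\leq \tau+(r-2)\tau+\tau=r\tau.\qedhere
\]
\end{proof}

With three distinct scores, Theorem~\ref{grades} leaves room for stable divergent rules. We now show that they exist. The construction places two platforms so that no unoccupied position is worth more than $Q$. It then divides the candidates between the platforms so that each earns at least $Q$.

\begin{thm}\label{main}
The rule $(k,l,c)$ is divergent if and only if $m>2M$. Suppose that $m>2M$.
\begin{itemize}
\item[(i)] The rule is stable if $m\leq 3M-1$ and
\begin{equation}\label{side}
c(k-l)(1-Q)>(1+c)Q.
\end{equation}
Every electorate then has an equilibrium with two platforms and dispersion exactly $1-c-2Q$. Condition \eqref{side} holds whenever $c(k-l)\geq 1-c$.
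\item[(ii)] The rule is not stable if $m>3M$, or if $l=k$.
\end{itemize}
\end{thm}

\begin{proof}
We have $\tau=(T/m+c)/(1+c)$. This is below $1/2$ exactly when $2T/m<1-c$, that is, when $m>2M$. In that case $Q<(1-c)/2$ and $1-Q>(1+c)/2$, so $c(k-l)\geq 1-c$ implies \eqref{side}.

We prove (i), starting with the platforms. Let $w=1-c-2Q>0$. The assumption $m+1\leq 3M$ says that $3Q\geq 1-c$, so $w\leq Q$. Consider
\[
C=\{(x,y)\in[0,1]^2: F(y)-F(x)=w\}.
\]
This set is compact, and $(x,y)\mapsto F(x)$ maps it continuously onto $[0,1-w]$. The fibres are products of intervals, hence connected, so $C$ is connected. Writing $\mu=\mu(x,y)$, define continuous functions on $C$ by
\[
O_L=F(x)-c(1-\mu),\qquad O_R=1-F(y)-c\mu.
\]
Their sum is $1-w-c=2Q$. We have $O_L\leq 0$ where $F(x)=0$, and $O_R\leq 0$ where $F(y)=1$. Hence there is a point $(x,y)\in C$ with
\begin{equation}\label{balance}
O_L=O_R=Q.
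\end{equation}

Next we divide the candidates. As long as each of $x$ and $y$ holds at least $k$ candidates, and there are no other platforms, a voter gives all her positive votes to the platform she prefers and all her negative votes to the other. The platforms then collect the totals
\[
P_L=k\mu-cl(1-\mu),\qquad P_R=k(1-\mu)-cl\mu,
\]
whose sum is $T=(m+1)Q$. By \eqref{mu} and \eqref{balance}, $\mu\geq F(x)=Q+c(1-\mu)$, so $\mu\geq (Q+c)/(1+c)$. Using \eqref{side}, we get
\[
P_L\geq\frac{k(Q+c)-cl(1-Q)}{1+c}=kQ+\frac{c(k-l)(1-Q)}{1+c}>(k+1)Q.
\]
In the same way, $P_R>(k+1)Q$. Put $n_1=\lfloor P_L/Q\rfloor$ and $n_2=m-n_1$. Then
\begin{equation}\label{quota}
n_1\leq P_L/Q<n_1+1,\qquad n_2<P_R/Q\leq n_2+1,
\end{equation}
and it follows that $n_1,n_2\geq k+1$.

We claim that $((x,n_1),(y,n_2))$ is an equilibrium. By \eqref{quota}, every candidate scores at least $Q$. After any one candidate leaves, both platforms still hold at least $k$ candidates. A candidate who switches platforms therefore scores $P_L/(n_1+1)$ or $P_R/(n_2+1)$, and both are at most $Q$ by \eqref{quota}.

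A candidate who moves to $t\notin\{x,y\}$ gets a positive vote only from voters who prefer $t$ to both $x$ and $y$. If $x<t<y$, these voters have ideal points in $(x,y)$, so she scores at most $w\leq Q$. If $t<x$, they have ideal points below $x$. Moreover, every voter who prefers $y$ to $x$ then ranks her last, so she scores at most $O_L=Q$. If $t>y$, she likewise scores at most $O_R=Q$. This proves (i).

For (ii), suppose that the rule is stable and take a limit profile. As in the proof of Theorem~\ref{grades}, $p_k+g_m\leq 2\tau<1$, and at most one $g_a$ with $k\leq a<m$ is positive. So exactly one is, and
\[
p_k+g_a+g_m=1.
\]
By (L2), the block beginning with $a+1$ contains $m-l$ and $m-l+1$. In particular, $a+1\leq m-l$. On this block,
\[
\sigma_j=(1-g_m)s_j+g_ms_{m+1-j}.
\]
If $l=k$, this equals $0$ for $k<j\leq m-k$ and $g_m-c(1-g_m)$ for $j>m-k$. It is then monotone on the block, contrary to (L2). Hence $l<k$.

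Take a candidate who scores at most $T/m$, and consider the limiting values of three moves.

First, let her move just below $p_k$. The voters on her left give her a positive vote. The voters in $(p_a,p_{a+1})$ rank her no lower than $a+1\leq m-l$, so they give her no negative vote. She scores at least $p_k-cg_m$.

Second, let her move just above $p_a$. The voters between her and $p_{a+1}$ rank her first. Those on her left rank her no lower than $a+1$. Those in $(p_m,1)$ rank her above at least $a-1\geq l$ other candidates. She scores at least $g_a$.

Third, let her move just above $p_m$. She scores at least $g_m-c(1-g_m)$.

By (L1), each of these three bounds is at most $T/m$. This remains true if the first or third move is unavailable because $p_k=0$ or $g_m=0$, since the corresponding bound is then nonpositive. The bounds add up to $1-c$. Thus $1-c\leq 3T/m$, that is, $m\leq 3M$.
\end{proof}

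For a ballot with $c(k-l)\geq 1-c$, Proposition~\ref{CNE} and Theorem~\ref{main} decide stability for every $m>k+l$ except $m=\lfloor 3M\rfloor$. The proof also shows why there must be fewer negative votes than positive ones. A platform needs $k+1$ candidates to survive a defection, and the $k-l$ missing negative votes pay for the last of them.

\begin{cor}\label{six}
A stable divergent scoring rule for $m$ candidates exists if and only if $m\geq 6$. For every such $m$ there is one with two positive votes and one negative vote.
\end{cor}

\begin{proof}
Let $k=2$ and $l=1$. For $m\geq 7$ take $c=(2m-9)/(2m-4)\geq 1/2$. Then $c(k-l)\geq 1-c$ and $M=(2m+1)/5$, so $2M<m\leq 3M-1$. For $m=6$ take $c=9/20$. Then $M=31/11$, so again $2M<m\leq 3M-1$, and \eqref{side} reads $981/2800>899/2800$. Theorem~\ref{main}(i) applies in both cases.

For the converse, every rule with $m=2$ has $\tau=1/2$. Let $3\leq m\leq 5$ and suppose that $s$ is stable and divergent. Then the uniform distance-based electorate has an NCNE. In such an NCNE $n_1,n_q\geq 2$ \citep{cox}, which excludes $m=3$. If $n_1=2$ or $n_q=2$, as must happen for $m\in\{4,5\}$, then $s_2=s_{m-1}$ \citep[Lemma 3.11]{cms}. So $s$ either has two distinct scores or is a best-worst rule, with $c<1$ because it is divergent. These cases are excluded by Theorems~\ref{grades} and~\ref{main}(ii).
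\end{proof}

\noindent\textbf{Example.} Let $m=7$, $k=2$, $l=1$ and $c=1/2$, which is the rule displayed in the Introduction. Here $Q=3/16$, and the equilibrium of Theorem~\ref{main} has one eighth of the voters between its platforms. In any distance-based electorate that is symmetric about $1/2$, however many modes it has, we can put four candidates at a $7/16$ quantile and three at its mirror image. They score $3/16$ and $1/4$, respectively. In an arbitrary electorate the proof gives $11/24\leq\mu\leq 13/24$, so by \eqref{balance} both platforms stay between the $5/12$ and $7/12$ quantiles.

\medskip

A designer cannot choose which equilibrium is played. The next result therefore bounds the dispersion of all of them.

\begin{prop}\label{dispersion}
Let the rule $(k,l,c)$ be divergent. Every equilibrium of every electorate has $D\geq 1-c-2T/m$. If the electorate is distance-based and has full support, then also $D\leq 1-cl/k$.
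\end{prop}

\begin{proof}
Note that $m>2M\geq 2k$. Take a candidate who scores at most $T/m$. Among the other candidates, let $y$ be the $k$th position from the left and $y'\geq y$ the $k$th from the right, counted with multiplicity. Let $\mu=\mu(y,y')$ if $y<y'$, and $\mu=F(y)$ if $y=y'$. Suppose she moves just to the left of $y$. All voters on her left give her a positive vote. In the limit, a share of at least $\mu$ ranks her above the $k\geq l$ rightmost other candidates. Hence $F(y)-c(1-\mu)\leq T/m$, which is also true if $y=0$. Symmetrically, $1-F(y')-c\mu\leq T/m$. Adding these gives the lower bound.

For the upper bound we first show that $n_1>k$, as \citet[Lemma 3.3]{cms} do for uniform voters. Suppose that $n_1\leq k$, and let $z$ be the position of the $k$th candidate strictly to the right of $x^1$. Move one candidate from $x^1$ to some $t\in(x^1,x^2)$. Voters to the left of $t$ give her a positive vote, and the other voters rank her no lower than before. Voters between $(x^1+z)/2$ and $(t+z)/2$ now give her a positive vote, which they did not do before. They have positive measure, so the move is profitable. Hence $n_1>k$, and likewise $n_q>k$.

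Define $z$ in the same way, and let $W=\mu(x^1,z)-F(x^1)\geq 0$. A candidate who steps from $x^1$ slightly to the right receives no negative votes, and in the limit she receives positive votes from a share $W$. So each candidate at $x^1$ scores at least $W$. These candidates get positive votes only from voters who prefer $x^1$ to $z$. They get all the negative votes of those who prefer $x^q$ to $x^1$. Thus
\[
n_1W\leq k\bigl(F(x^1)+W\bigr)-cl\bigl(1-\mu(x^1,x^q)\bigr).
\]
Since $n_1>k$, this gives $kF(x^1)\geq cl(1-\mu(x^1,x^q))$. Symmetrically, $k(1-F(x^q))\geq cl\,\mu(x^1,x^q)$. Adding, we get $k(1-D)\geq cl$.
\end{proof}

\begin{cor}\label{tuning}
For every $d\in(0,1)$ and $\epsilon>0$ there are a number of candidates $m$ and a stable divergent rule $(k,l,1-d)$ with the following properties. Every equilibrium of every electorate has $D\geq d/3-\epsilon$. Every equilibrium of a distance-based electorate with full support has $D\leq d+\epsilon$. Moreover, the infimum of $\tau$ over stable rules with three distinct scores is $1/3$.
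\end{cor}

\begin{proof}
Let $c=1-d$, fix the difference $k-l$ at an integer no smaller than $d/c$, and put $m=\lfloor 3M\rfloor-1$. As $k\geq 2$, we have $2M<m\leq 3M-1$, so the rule is stable and divergent. As $k\to\infty$, we have $T/m\to d/3$ and $cl/k\to c$. Proposition~\ref{dispersion} now gives both bounds. Also $\tau\to(1+2c)/(3+3c)$, which approaches $1/3$ as $c\to0$. Theorem~\ref{grades} gives the matching lower bound.
\end{proof}

Theorem~\ref{grades} is therefore sharp for $r=3$. It is also sharp for $r=2$, since the rule with $m/2$ positive votes has $\tau=1/2$ and is stable by Proposition~\ref{CNE}.

We turn to rules that sustain many platforms. Fix $\delta=1/50$. Call a function $\gamma:[0,1]\to\mathbb R$ \emph{admissible} if it is strictly convex and
\begin{equation}\label{slope}
(1-\delta)(b-a)\leq\gamma(a)-\gamma(b)\leq(1+\delta)(b-a)\qquad\text{for all }a<b.
\end{equation}
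For $m\geq4$, the rule $s_j=\gamma(j/m)$ has no equilibrium for uniform distance-based voters \citep[Section 4.1]{cms}. Rounding the ranks changes each score by only $O(1/m)$, but it creates a reward for standing in a group of four.

\begin{thm}\label{many}
Let $\gamma$ be admissible and let $m=4q$. Then the rule
\[
s_j=\gamma\left(\frac{\lfloor j/4\rfloor}{q}\right),\qquad j=1,\ldots,m,
\]
is stable. Every electorate has an equilibrium with $q$ distinct platforms, four candidates at each, and dispersion at most $\delta$.
\end{thm}

\begin{proof}
Fix an electorate. Lemma~\ref{continuum} provides an atomless probability measure $\nu$ on $[0,1]$ with the following property. Let $R_\omega(t)$ be the $\nu$-measure of the platforms that voter $\omega$ strictly prefers to $t$. Then $U(t)=\int\gamma(R_\omega(t))\,d\omega$ attains its maximum $U^*$ at every point of the support of $\nu$.

Let $\alpha$ and $\beta$ be the least and greatest points of the support. By Lemma~\ref{tails}, $F(\alpha)$ and $1-F(\beta)$ are both at least $(1-\delta)/2$. Call the share $(1-\delta)/2$ of voters with the lowest ideal points the \emph{left wing}, and define the \emph{right wing} symmetrically. The left wing ranks the points of $[\alpha,\beta]$ from left to right, and the right wing ranks them in the opposite order. The remaining voters have measure $\delta$.

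For $i=1,\ldots,q$, let $x^i$ be the least point with $q\,\nu([0,x^i])=i-\frac12$, and place four candidates there. These points are distinct, belong to the support, and lie in $(\alpha,\beta)$. Hence $D\leq\delta$. For every $z$, the numbers of platforms in $[0,z)$ and in $[0,z]$ both differ from $q\,\nu([0,z])$ by at most $1/2$.

Let $K_\omega(t)$ be the number of the points $x^1,\ldots,x^q$ that $\omega$ strictly prefers to $t$, and put $e_\omega(t)=qR_\omega(t)-K_\omega(t)$. The points preferred to $t$, if there are any, form an interval with one end at $t$. For $t\in[\alpha,\beta]$ this gives the following.
\begin{itemize}
\item[(a)] If $t$ is one of the $x^i$, then $0\leq e_\omega(t)\leq 1$ for all voters, and $e_\omega(t)=1/2$ on both wings.
\item[(b)] Otherwise, $|e_\omega(t)|\leq 1$ for all voters. On each wing $e_\omega(t)$ is constant, and the two constants are opposite and at most $1/2$ in absolute value.
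\end{itemize}
Suppose that $\omega$ ranks a candidate at $t$ in place $j$. Call $\lfloor j/4\rfloor$ the candidate's \emph{level}, and put $\xi=qR_\omega(t)-\lfloor j/4\rfloor$. By \eqref{slope},
\begin{equation}\label{lin}
\xi-\delta|\xi|\leq q\bigl(s_j-\gamma(R_\omega(t))\bigr)\leq\xi+\delta|\xi|.
\end{equation}
We use this to compare the options of a candidate at $x^i$. In each case $v$ denotes her score, and $K$ stands for $K_\omega(t)$ at her chosen position $t$.

If she stays, her rank is uniform on $4K+1,\ldots,4K+4$. Her level is $K$ with probability $3/4$ and $K+1$ otherwise. On the wings, (a) shows that $\xi$ has mean $1/4$ and $|\xi|=1/2$. For any other voter, $\xi\geq 0$ with probability at least $3/4$, and $\xi\geq-1$ always. As $U(x^i)=U^*$, \eqref{lin} gives
\[
q(v-U^*)\geq(1-\delta)\left(\frac14-\frac\delta2\right)-\frac{\delta(1+\delta)}4=0.2301.
\]

Suppose she joins another platform $t$. If the voter prefers $x^i$ to $t$, her rank is uniform on $4K,\ldots,4K+4$, so her level is $K+1$ with probability $1/5$. If not, her rank is uniform on $4K+1,\ldots,4K+5$, and this probability is $2/5$. Otherwise her level is $K$. Exactly one wing prefers $x^i$ to $t$. So on the two wings together $\xi$ has mean $\frac12-\frac3{10}=\frac15$, and $|\xi|=1/2$. For the other voters, $\xi\leq 1$. Hence
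\[
q(v-U^*)\leq(1-\delta)\left(\frac15+\frac\delta2\right)+\delta(1+\delta)=0.2262.
\]

Suppose she moves to an unoccupied point $t$. Her rank is $4K$ or $4K+1$, so her level is $K$. If $t\in[\alpha,\beta]$, then (b) and $U(t)\leq U^*$ give
\[
q(v-U^*)\leq(1-\delta)\frac\delta2+\delta(1+\delta)=0.0302.
\]
If $t<\alpha$, single-peakedness gives $K_\omega(t)\geq K_\omega(\alpha)$ for every voter, so $t$ is no better than the unoccupied point $\alpha$. The case $t>\beta$ is symmetric. No deviation is profitable.
\end{proof}

The inequalities have slack. The same profile remains an equilibrium under any scoring rule whose entries are within $1/(600q)$ of those in the theorem, so stability is not a knife-edge property. Convexity also rules out equilibria with few platforms.

\begin{cor}\label{forced}
Let $\gamma(z)=(1-z)(1-z/50)$ and $m=4q$ with $q>300$. The rule of Theorem~\ref{many} is stable and divergent. Every equilibrium of every electorate has at least $\sqrt m/31$ distinct platforms and dispersion at least $1/200$.
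\end{cor}

\begin{proof}
The function $\gamma$ is admissible, so the rule is stable. We have $s_1=1$, $s_m=0$ and
\[
\tau=\frac1{4q}\Bigl(3+4\sum_{i=1}^{q-1}\gamma(i/q)\Bigr)=\frac12-\frac{1-q^{-2}}{300}+\frac1{4q}.
\]
For $q>300$ this gives $1-2\tau\geq 1/200$, and Proposition~\ref{CNE} applies.

Suppose that $n\geq 2$ candidates share a platform in an equilibrium. Almost every voter gives them $n$ consecutive ranks. A sufficiently small step towards her ideal point secures the first of these ranks, and a small step away gives the last. Over $n$ consecutive values of $j$, the average of the two extreme values of $\gamma(j/m)$ exceeds the average of all $n$ values by $\delta(n-1)(n-2)/(6m^2)$. Also $0\leq s_j-\gamma(j/m)\leq 3(1+\delta)/m$. In the limit, therefore, the average gain from a step to the left and a step to the right is at least
\[
\frac{\delta(n-1)(n-2)}{6m^2}-\frac{3(1+\delta)}m.
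\]
At an endpoint of $[0,1]$, the inward step secures the first of the $n$ ranks with almost every voter and gains at least as much. The displayed quantity is thus nonpositive, which means $(n-1)(n-2)\leq 918m$. Hence $n\leq 31\sqrt m$, and there are at least $\sqrt m/31$ platforms.
\end{proof}

\section{Conclusion}
\label{conclusion}

A scoring rule can guarantee both equilibrium and policy divergence without any knowledge of the electorate beyond single-peakedness, continuity and the absence of atoms. Best-worst rules do not achieve this. With six or more candidates, however, it is enough to add a second positive vote and choose the weight of the negative vote to suit the size of the field. Longer ballots and larger fields give control over dispersion, or force as many distinct platforms as one likes.

The control we obtain is coarser than that of \citet{cahanslinko} for uniform voters. The bounds of Corollary~\ref{tuning} differ by a factor of three, and the dispersion they guarantee stays below one third. Theorem~\ref{grades} shows that a stable rule with $\tau<1/3$ would need at least four distinct scores. We do not know whether such a rule exists, or whether the thresholds of stable rules are bounded away from zero. Our results also leave open what happens with strategic voters, with candidates who care only about winning, or with several policy dimensions.

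\section{Appendix}
\label{appendix}

The first lemma constructs the limit profile. It uses only the distance-based electorates with
\[
F_\lambda(z)=\frac{\log(1+\lambda z)}{\log(1+\lambda)},\qquad \lambda>0.
\]
The instability in Theorems~\ref{grades} and~\ref{main}(ii) therefore already occurs for a smooth, positive, decreasing density.

\begin{lemma}\label{skew}
If a scoring rule has an equilibrium for $F_\lambda$ for arbitrarily large $\lambda$, then it has a limit profile satisfying \textup{(L1)} and \textup{(L2)}.
\end{lemma}

\begin{proof}
Let $\epsilon=\log 2/\log(1+\lambda)$. For $0\leq x<y$ we have $F_\lambda((x+y)/2)\geq F_\lambda(y)-\epsilon$. Given any profile, discard the voters whose quantile lies in $[F_\lambda(y)-\epsilon,F_\lambda(y)]$ for some platform $y$. They have measure at most $m\epsilon$. Of two platforms $x<y$, a remaining voter prefers $y$ if it is on her left and $x$ otherwise. She therefore uses the one-sided ranking. Uniformly over profiles, true scores differ from one-sided scores by at most $m\epsilon(s_1-s_m)$.

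Take equilibria with $\lambda\to\infty$, and number the candidates from left to right. Pass to a subsequence along which the partition into blocks of tied candidates is constant and the quantile of candidate $j$ converges to some $p_j$. Different blocks keep their order, even if their limiting quantiles coincide. The scores in a block $B=\{a+1,\ldots,b\}$ converge to the average $V_B$ of $\sigma_j$ over $B$. The score from moving to a fixed quantile outside $\{p_1,\ldots,p_m\}$ also converges to its one-sided value. This proves (L1).

We claim that $\sigma_b\leq V_B$. This is trivial if $B$ is a singleton. If $p_b=1$, then $\sigma_j=s_j$ on $B$, and the claim holds because $s$ is nonincreasing. Otherwise, for large $\lambda$, a member of $B$ can take an arbitrarily small step to the right and become the untied $b$th candidate. This is not profitable, and the claim follows in the limit.

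Now suppose that $g_a>0$ and $s_{a+1}<s_1$. A member of $B$ who moves to a quantile $p\in(p_a,p_{a+1})$ scores $\sigma_{a+1}+(p_{a+1}-p)(s_1-s_{a+1})$. So $\sigma_{a+1}<V_B$ by (L1). A sequence whose first term is below its mean and whose last term is at most its mean is neither nonincreasing nor nondecreasing. Finally, for $j\in B$, \eqref{sigma} reads
\[
\sigma_j=p_bs_j+\sum_{i=b}^m g_is_{i-j+1},
\]
and the sum is nondecreasing in $j$. If $s_j$ were constant on $B$, then $\sigma_j$ would be nondecreasing there. This proves (L2).
\end{proof}

The other two lemmata concern a continuum of candidates. For a probability measure $\nu$ on $[0,1]$, put
\[
R_\omega(t)=\nu\{z:u_\omega(z)>u_\omega(t)\},\qquad A_\omega(t)=\nu\{z:u_\omega(z)=u_\omega(t)\},
\]
\[
U_\nu(t)=\int\!\!\int_0^1\gamma\bigl(R_\omega(t)+\theta A_\omega(t)\bigr)\,d\theta\,d\omega.
\]
A level set of $u_\omega$ has at most two points, and $\nu$ has at most countably many atoms. So (E2) implies that, for each $t$, we have $A_\omega(t)=\nu(\{t\})$ for almost every voter. For atomless $\nu$, the function $U_\nu$ is the function $U$ used in Theorem~\ref{many}.

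\begin{lemma}\label{continuum}
Let $\gamma$ be admissible. For every electorate there is an atomless probability measure $\nu$ such that $U_\nu$ attains its maximum at every point of the support of $\nu$.
\end{lemma}

\begin{proof}
Let $\bar\gamma=\int_0^1\gamma$. Fix a voter and any probability measure $\nu$. If $t$ has law $\nu$ and $\theta$ is an independent uniform variable, then $R_\omega(t)+\theta A_\omega(t)$ is uniform on $[0,1]$. Hence
\begin{equation}\label{mean}
\int U_\nu\,d\nu=\bar\gamma.
\end{equation}
We also have the following continuity property:
\begin{equation}\label{cont}
\nu_n\to\nu\text{ weakly},\quad t_n\to t,\quad \nu(\{t\})=0\quad\Longrightarrow\quad U_{\nu_n}(t_n)\to U_\nu(t).
\end{equation}
Indeed, the law of $u_\omega$ under $\nu_n$ converges weakly to its law under $\nu$. For almost every $\omega$ the latter has no atom at $u_\omega(t)$. So the integrands converge, and dominated convergence applies.

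For $J\geq 1$, let $\mathcal M_J$ be the set of probability measures with density at most $J$. It is convex and weakly compact. By \eqref{cont}, $\int U_\nu\,d\rho$ is jointly continuous on $\mathcal M_J\times\mathcal M_J$, and it is linear in $\rho$. The correspondence sending $\nu$ to the set of maximising $\rho$ thus has a closed graph and nonempty convex values. By the fixed point theorem of \citet{glicksberg} it has a fixed point $\nu_J$. By \eqref{mean}, $\int U_{\nu_J}\,d\rho\leq\bar\gamma$ for all $\rho\in\mathcal M_J$.

Let $\nu$ be a weak limit of a subsequence as $J\to\infty$. The uniform measure on any nondegenerate interval belongs to $\mathcal M_J$ for large $J$. By \eqref{cont} and dominated convergence, the average of $U_\nu$ over that interval is at most $\bar\gamma$. Since $U_\nu$ is continuous at every point that is not an atom, $U_\nu\leq\bar\gamma$ at all such points.

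Suppose that $t$ is an atom of mass $a>0$, and let $t'\to t$ from one side through points that are not atoms. For almost every voter, $R_\omega(t')$ tends to $R_\omega(t)$ if her ideal point is on that side, and to $R_\omega(t)+a$ otherwise. If $0<t<1$, the average of the two one-sided limits of $U_\nu$ is therefore
\[
\int\tfrac12\bigl(\gamma(R_\omega(t))+\gamma(R_\omega(t)+a)\bigr)\,d\omega,
\]
which exceeds $U_\nu(t)$ by strict convexity. If $t$ is an endpoint, the only one-sided limit is $\int\gamma(R_\omega(t))\,d\omega$, which exceeds $U_\nu(t)$ because $\gamma$ is strictly decreasing. In both cases $U_\nu(t)<\bar\gamma$.

So $U_\nu\leq\bar\gamma$ everywhere, with strict inequality at atoms. By \eqref{mean} there are no atoms, and $U_\nu=\bar\gamma$ holds $\nu$-almost everywhere. By continuity it holds on the whole support.
\end{proof}

\begin{lemma}\label{tails}
Let $\nu$ be as in Lemma~\ref{continuum}, and let $\alpha$ and $\beta$ be the least and greatest points of its support. Then $F(\alpha)\geq(1-\delta)/2$ and $1-F(\beta)\geq(1-\delta)/2$.
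\end{lemma}

\begin{proof}
Take $t>\alpha$ in the support and let $N=\nu([\alpha,t])>0$. A voter with ideal point above $t$ has $R_\omega(\alpha)\geq R_\omega(t)+N$. Any other voter has $R_\omega(t)\leq N$. By \eqref{slope},
\[
0=U_\nu(t)-U_\nu(\alpha)\geq(1-F(t))(1-\delta)N-F(t)(1+\delta)N,
\]
so $F(t)\geq(1-\delta)/2$. Since $\nu$ is atomless, $\alpha$ is not isolated in the support, and we may let $t$ decrease to $\alpha$. The bound for $\beta$ is symmetric.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balinski and Young(1982)]{balinskiyoung}
Balinski, M.~L. and H.~P. Young (1982). \emph{Fair Representation}. Yale University Press.

\bibitem[Black(1948)]{black}
Black, D. (1948). On the rationale of group decision-making. \emph{Journal of Political Economy} 56, 23--34.

\bibitem[Boedts and Burnat(2026)]{boedts}
Boedts, T. and F.~A.~D. Burnat (2026). The price of last place: How a vote against can reduce polarization. arXiv:2612.43504.

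\bibitem[Brusco et~al.(2012)]{brusco}
Brusco, S., M. Dziubi\'nski and J. Roy (2012). The Hotelling-Downs model with runoff voting. \emph{Games and Economic Behavior} 74, 447--469.

\bibitem[Cahan et~al.(2013)]{cms}
Cahan, D., J. McCabe-Dansted and A. Slinko (2013). Nonconvergent electoral equilibria under scoring rules: Beyond plurality. arXiv:1301.0152.

\bibitem[Cahan and Slinko(2016)]{cahanslinko}
Cahan, D. and A. Slinko (2016). Electoral competition under best-worst voting rules. arXiv:1610.02787.

\bibitem[Cox(1987)]{cox}
Cox, G.~W. (1987). Electoral equilibrium under alternative voting institutions. \emph{American Journal of Political Science} 31, 82--108.

\bibitem[Downs(1957)]{downs}
Downs, A. (1957). \emph{An Economic Theory of Democracy}. Harper.

\bibitem[Eaton and Lipsey(1975)]{eatonlipsey}
Eaton, B.~C. and R.~G. Lipsey (1975). The principle of minimum differentiation reconsidered: Some new developments in the theory of spatial competition. \emph{Review of Economic Studies} 42, 27--49.

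\bibitem[Glicksberg(1952)]{glicksberg}
Glicksberg, I.~L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.

\bibitem[Greenberg and Weber(1985)]{greenbergweber}
Greenberg, J. and S. Weber (1985). Multiparty equilibria under proportional representation. \emph{American Political Science Review} 79, 693--703.

\bibitem[Hotelling(1929)]{hotelling}
Hotelling, H. (1929). Stability in competition. \emph{Economic Journal} 39, 41--57.

\bibitem[Mas-Colell(1984)]{mascolell}
Mas-Colell, A. (1984). On a theorem of Schmeidler. \emph{Journal of Mathematical Economics} 13, 201--206.

\bibitem[Myerson(1999)]{myerson}
Myerson, R.~B. (1999). Theoretical comparisons of electoral systems. \emph{European Economic Review} 43, 671--697.

\bibitem[Osborne(1993)]{osborne}
Osborne, M.~J. (1993). Candidate positioning and entry in a political competition. \emph{Games and Economic Behavior} 5, 133--151.

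\bibitem[Xefteris(2016)]{xefteris}
Xefteris, D. (2016). Stability in electoral competition: A case for multiple votes. \emph{Journal of Economic Theory} 161, 76--102.

\end{thebibliography}

\end{document}
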